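# A Short Proof of a Corrected Error Bound for HSIC with Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features allow the Hilbert-Schmidt Independence Criterion (HSIC) to be approximated in time linear in the sample size $n$. The main theorem of Chang and Dy (2017) states that, with $m$ features for one variable and $l$ for the other, the expected approximation error is $\mathcal{O}(1/\sqrt{ml})$ for fixed $n$. We show that this theorem is false as stated, so it cannot be proved at full strength. For normalized shift-invariant kernels and independent features with the usual $\sqrt2$ scaling, we prove instead that the expected error is at most $\frac{n}{n-1}\cdot\frac{3}{2\sqrt{\min(m,l)}}$. The proof takes a few lines and needs no concentration inequality. In this setting our bound implies the published one whenever $\max(m,l)\le\frac43 n\log n$. A Gaussian-kernel example shows that both our bound and this range are optimal up to absolute constants.

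## Introduction

Matching methods for causal inference need a distance between samples that reflects the outcome being studied. Chang and Dy (2017) obtain one by learning a projection of the covariates that has large HSIC with the outcome. To avoid forming $n\times n$ kernel matrices, they use a random-feature estimator called *HSIC-RFF*. Their Theorem 1 asserts that its difference $\mathrm{Err}$ from the exact empirical HSIC satisfies

$$\mathbb{E}|\mathrm{Err}|\le\frac{n}{n-1}\left(\frac{\sqrt{3n\log n}}{\sqrt{ml}}+\frac{2n\log n}{ml}\right),\tag{1}$$

with no restriction on the numbers of features $m$ and $l$.

There are two obstacles to proving (1). The first is minor. The features are printed without the usual factor $\sqrt2$, so the estimator has mean $\mathrm{HSIC}/4$. We restore that factor and treat the printed version separately. The second obstacle survives this repair. If $m$ is fixed and $l\to\infty$, the right side of (1) tends to zero, yet adding features for $Y$ cannot remove the error in the kernel for $X$. **We therefore do not prove (1) for all $m,l$. We disprove it and prove a corrected bound.**

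This paper makes three contributions, for normalized shift-invariant kernels and independent features with the restored scaling:

1. We give an elementary proof of an error bound of order $1/\sqrt{\min(m,l)}$, uniformly in $n$.
2. We deduce (1) for $\max(m,l)\le\frac43n\log n$. For $n\ge3$, this covers every case in which the feature matrices are no larger than the kernel matrices they replace.
3. We give an example that attains our bound up to a constant and violates (1) whenever $\max(m,l)\ge5000\,n\log n$.

The next section describes the earlier work on which we draw. We then prove the upper bound, present the counterexamples, and conclude.

## Related Work

HSIC is due to Gretton et al. (2005), and random Fourier features to Rahimi and Recht (2007). The two were also combined by Zhang et al. (2016) for independence testing, and by Pérez-Suay and Camps-Valls (2016), who report convergence bounds for a version with complex features. Two kinds of error analysis are relevant here:

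- **Matrix analyses** control the whole approximate kernel matrix. Lopez-Paz et al. (2014) do this in operator norm using the matrix Bernstein inequality (Mackey et al. 2014). Chang and Dy attribute (1) to the same inequality. Their proof is in supplementary material that we have not seen, and our counterexamples concern the statement itself.
- **Scalar analyses** control only the statistic of interest. The closest such result is by Sutherland and Schneider (2015). They bound the expected error of the squared maximum mean discrepancy, computed from $D$ independent features, by $\mathcal{O}(1/\sqrt D)$. HSIC is such a discrepancy for a product kernel, but the $ml$ product features in HSIC-RFF are dependent, so one cannot substitute $D=ml$.

Our analysis is scalar. With the data fixed, HSIC-RFF is a two-sample U-statistic in the features. Writing such a statistic as an average of means of independent terms is an idea of Hoeffding (1963, Section 5), whose tail inequality would also give our rate. We use only the averaging idea, and verify it directly. Our lower bound uses the classical fourth moment method (see Berger 1997). We claim no novelty for either technique.

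## Proposed Analysis

Let $n\ge2$ and $m,l\ge1$. Write $c_n=n/(n-1)$, and let $\log$ denote the natural logarithm. Fix observations $(x_1,y_1),\dots,(x_n,y_n)$. Expectations are over the features unless stated otherwise. Our upper bounds hold for every dataset, so they also hold after averaging over random data.

### The Two Estimators

We assume that the kernels $k_X,k_Y$ are real, continuous, positive definite and shift-invariant on Euclidean spaces, and normalized by $k(x,x)=1$. By Bochner's theorem (Rudin 1962), each such kernel has a spectral distribution: $k(x,x')=\mathbb{E}\cos(u^T(x-x'))$ for a random frequency $u$.

**Definition 1 (HSIC)** *Let $K_X,K_Y$ be the kernel matrices of the observations, and let $H=I_n-\frac1n\mathbf{1}\mathbf{1}^T$. Set*

$$\mu=\frac{1}{n^2}\mathrm{Tr}(K_XHK_YH),\qquad \mathrm{HSIC}=c_n\mu.$$

A random feature for $X$ is the vector $f\in\mathbb{R}^n$ with entries

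$$f(a)=\sqrt2\cos(u^Tx_a+b),\qquad a=1,\dots,n,$$

where $u$ has the spectral distribution of $k_X$ and $b$ is independent and uniform on $[0,2\pi]$. A feature $g$ for $Y$ is defined likewise. Averaging over $b$, with $2\cos s\cos t=\cos(s-t)+\cos(s+t)$ and $\mathbb{E}\cos^4b=3/8$, gives

$$\mathbb{E}ff^T=K_X,\qquad \mathbb{E}gg^T=K_Y,\qquad \mathbb{E}f(a)^4=\mathbb{E}g(a)^4=\tfrac32.\tag{2}$$

**Definition 2 (HSIC-RFF)** *Let $F=[f_1,\dots,f_m]$ and $G=[g_1,\dots,g_l]$ consist of mutually independent features for $X$ and $Y$. Set*

$$Z_{ij}=\left(\frac{f_i^THg_j}{n}\right)^2,\qquad S=\frac1{ml}\sum_{i=1}^m\sum_{j=1}^lZ_{ij},$$

$$\textit{HSIC-RFF}=\frac{\|F^THG\|_F^2}{ml\,n(n-1)}=c_nS.$$

The approximation error is thus $\mathrm{Err}=c_n(S-\mu)$.

### The Error Bound

**Theorem 1 (Corrected Error Bound)** *For the normalized kernels and independent, $\sqrt2$-scaled features above, every dataset of size $n\ge2$ and all $m,l\ge1$ satisfy*

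$$\mathbb{E}|\mathrm{Err}|\le\frac{n}{n-1}\cdot\frac{3}{2\sqrt{\min(m,l)}}.$$

*Proof.* By independence and (2),

$$\mathbb{E}Z_{ij}=n^{-2}\,\mathbb{E}\,\mathrm{Tr}(f_if_i^THg_jg_j^TH)=\mu.$$

Since $H$ is an orthogonal projection, Cauchy-Schwarz gives

$$Z_{ij}^2\le\frac{\|f_i\|^4\|g_j\|^4}{n^4}\le\Big(\frac1n\sum_af_i(a)^4\Big)\Big(\frac1n\sum_ag_j(a)^4\Big).$$

Hence $\mathrm{Var}\,Z_{ij}\le\mathbb{E}Z_{ij}^2\le(3/2)^2$.

By symmetry, assume $m\le l$. Split the array $(Z_{ij})$ into its $l$ cyclic diagonals, reading the second index modulo $l$:

$$S=\frac1l\sum_{s=1}^lS_s,\qquad S_s=\frac1m\sum_{i=1}^mZ_{i,i+s}.$$

The $m$ terms of a diagonal share no feature, so they are independent. Therefore

$$\mathbb{E}|S-\mu|\le\frac1l\sum_{s=1}^l\mathbb{E}|S_s-\mu|\le\frac1l\sum_{s=1}^l\sqrt{\mathrm{Var}\,S_s}\le\frac{3}{2\sqrt m}.\qquad\blacksquare$$

**Corollary 1 (Recovering the Published Bound)** *In the setting of Theorem 1, if $\max(m,l)\le\frac43n\log n$, then (1) holds, even without its second term.*

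*Proof.* We have

$$\frac{9}{4\min(m,l)}=\frac{9\max(m,l)}{4ml}\le\frac{3n\log n}{ml}.\qquad\blacksquare$$

The condition holds whenever $n\ge3$ and $m,l\le n$. In particular, it holds in Chang and Dy's IHDP experiment, where $m=l=100$ and the two groups have 139 and 608 samples.

**Independent Pairs** The inequality (1) does hold without restriction for a more expensive estimator. Draw a fresh pair $(f,g)$ for each of the $ml$ terms of $S$. All terms are then independent, so the variance estimate above bounds the expected error by $3c_n/(2\sqrt{ml})$. This implies (1), because $9/4\le3n\log n$ for $n\ge2$. That estimator, however, uses $2ml$ features rather than $m+l$.

## Counterexamples

We first show that, for the Gaussian kernel, (1) eventually fails on every dataset with positive HSIC. We then locate the worst-case threshold up to a constant, and finally treat the features as originally printed.

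### Datasets with Positive HSIC

**Proposition 1 (Failure of the Published Bound)** *Let $k_X$ be Gaussian. Fix any dataset with $\mathrm{HSIC}>0$ and any $m$. Then (1) fails for all sufficiently large $l$.*

*Proof.* Let $R=\max_a\|x_a-x_1\|$, which is positive because $\mu>0$. Since $H\mathbf 1=0$ and the cosine is 1-Lipschitz,

$$\|Hf_i\|^2\le\|f_i-f_i(1)\mathbf 1\|^2\le2nR^2\|u_i\|^2,$$

where $u_i$ is the frequency of $f_i$. Also $\|g_j\|^2\le2n$, so $Z_{ij}\le4R^2\|u_i\|^2$.

The frequencies are Gaussian. Hence the event that $\|u_i\|^2\le\mu/(8R^2)$ for all $i\le m$ has a probability $\delta>0$ that does not depend on $l$. On this event $S\le\mu/2$. Thus $\mathbb{E}|\mathrm{Err}|\ge c_n\delta\mu/2$ for every $l$, while the right side of (1) tends to zero. $\blacksquare$

This proof does not use independence between $F$ and $G$, so coupling the two sets of features cannot restore (1).

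### A Two-Point Distribution

**Theorem 2 (Matching Lower Bound)** *Let the observations be independent draws with $X=Y$ uniform on $\{0,4\}$. Let both kernels be $\exp(-(x-x')^2/2)$, with features as in Definition 2. For all $n\ge2$ and $m,l\ge1$,*

$$\mathbb{E}|\mathrm{Err}|\ge\frac{n}{n-1}\cdot\frac{1}{40\sqrt{\min(m,l)}},$$

*where the expectation is over both data and features. Consequently, (1) fails whenever $\max(m,l)\ge5000\,n\log n$.*

*Proof.* By symmetry, assume $m\le l$. First fix the data. Let $v\in\{0,1\}^n$ indicate the observations equal to 4, and let $p$ be their proportion, so that $v^THv=np(1-p)$. Up to multiples of $\mathbf 1$, the features are $f_i=\alpha_iv$ and $g_j=\beta_jv$, where

$$\alpha_i=\sqrt2\,\big(\cos(4u_i+b_i)-\cos b_i\big)$$

and the $\beta_j$ are independent copies of $\alpha_1$. Thus $Z_{ij}=p^2(1-p)^2\alpha_i^2\beta_j^2$.

Put $\theta_i=4u_i+2b_i \bmod 2\pi$, which is uniform and independent of $u_i$. Then

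$$\alpha_i^2=8\sin^2(2u_i)\sin^2(2u_i+b_i)=2(1-\cos4u_i)(1-\cos\theta_i).$$

With $\kappa=\mathbb{E}(1-\cos4u_i)=1-e^{-8}$ and $T=\sum_{i=1}^m\cos\theta_i$, it follows that

$$\mu=4\kappa^2p^2(1-p)^2,\qquad \mathbb{E}[S-\mu\mid\theta_1,\dots,\theta_m]=-\frac{\mu T}{m}.$$

We have $\mathbb{E}T^2=m/2$ and $\mathbb{E}T^4=\frac38m+\frac34m(m-1)\le\frac34m^2$. Hölder's inequality gives $(\mathbb{E}T^2)^3\le(\mathbb{E}|T|)^2\,\mathbb{E}T^4$, so $\mathbb{E}|T|\ge\sqrt{m/6}$. By the conditional Jensen inequality,

$$\mathbb{E}|S-\mu|\ge\frac{\mu}{\sqrt{6m}}.$$

Now average over the data. Since $\mathbb{E}[p(1-p)]=(n-1)/(4n)\ge1/8$, Jensen's inequality gives

$$\mathbb{E}\mu\ge\kappa^2/16.\tag{3}$$

The lower bound follows because $\kappa^2>0.999$ and $16\sqrt6<39.2$.

Finally, if $l\ge5000\,n\log n$, the right side of (1) is at most

$$\frac{c_n}{\sqrt m}\left(\sqrt{\frac{3}{5000}}+\frac{2}{5000}\right)<\frac{c_n}{40\sqrt m}.\qquad\blacksquare$$

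Because the lower bound holds on average over datasets, for each $n,m,l$ it also holds for some fixed dataset. The conclusion therefore does not depend on whether the expectation in (1) includes the data.

### Features without the Factor $\sqrt2$

With the features exactly as printed by Chang and Dy, the estimator is $c_nS/4$ and its error is $\mathrm{Err}_0=c_n(S/4-\mu)$.

The inequality $Z_{ij}\le\|f_i\|^2\|g_j\|^2/n^2$ shows that $S/4\in[0,1]$ and, on taking expectations, that $\mu\in[0,1]$. Hence $|\mathrm{Err}_0|\le c_n$. This gives (1) whenever $ml\le6n\log n$, since $\sqrt{1/2}+1/3>1$.

In the other direction, $\mathbb{E}|\mathrm{Err}_0|\ge|\mathbb{E}\,\mathrm{Err}_0|=\frac34c_n\mu$ for every dataset. For the distribution in Theorem 2, (3) shows that the expected error is at least $3c_n\kappa^2/64>c_n/40$. So (1) fails for the printed estimator whenever $ml\ge5000\,n\log n$.

## Conclusion

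The published error bound for HSIC-RFF is false without a restriction on the numbers of features. For normalized shift-invariant kernels and independent, $\sqrt2$-scaled features, the worst-case expected error has order exactly $1/\sqrt{\min(m,l)}$, uniformly in $n\ge2$. The upper bound needs only one second-moment estimate and an average over diagonals. It recovers the published inequality for up to $\frac43n\log n$ features per variable, and this range can be enlarged by at most a constant factor. We have not optimized the constants. The corrected bound also supports Chang and Dy's empirical observation that the number of features need not grow with the sample size.
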